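# The Price of Replication: Selecting an Expert from Back-Propagated Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many backward passes are needed to select the best of $N$ operations when one forecaster is replicated in $r$ stacked cells, as in XNAS. For linear operations and a linear loss we determine the answer up to logarithmic factors. One pass suffices for $r=1$, about $\sqrt N$ passes are necessary and sufficient for $r=2$, and about $N$ are necessary for every $r\ge3$. The lower bounds hold for all randomized adaptive methods with exact rewards. Convolutions with a bounded number of channels behave differently: we give an algorithm that selects with $\tilde O(N^{1-8^{1-r}})$ passes for every $r$, and show that the optimal exponent tends to one. In the online setting, a second replica raises the minimax regret from order $\sqrt{T\ln N}$ to the bandit rate $\tilde\Theta(\sqrt{NT})$.

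## 1 Introduction

Differentiable architecture search mixes the candidate operations on an edge, updates the mixture by back-propagation, and finally keeps one operation [2]. XNAS [1] casts this as prediction with expert advice. A backward pass assigns a reward to all $N$ experts at once, which leads to a regret bound logarithmic in $N$.

A forecaster, however, appears in the network several times. Cells are stacked, and all cells of one type share their architecture weights. The XNAS search network has six normal cells and two reduction cells. XNAS counts each replica as further feedback, and derives its multiple learning rates by multiplying the horizon by the number of replicas.

Replication also changes what has to be learned. A reward scores an expert in one cell while the other cells hold the mixture. Discretization places the expert in all cells at once. This suggests a question:

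> *How many backward passes does it take to select the best expert of a forecaster that is replicated $r$ times?*

Trying the experts one by one takes $N$ passes. We show that the advantage of back-propagation over this baseline is a factor of $N$ with one replica, about $\sqrt N$ with two, and at most logarithmic with three (Theorem 1). No nonlinearity, training dynamics or sampling noise is needed for this collapse.

The hard networks with three replicas have many channels. For convolutions with few channels, on images of any size, we give a recursive algorithm that saves a power of $N$ at every depth (Section 2.2 and Theorem 2). We also determine the regret of a replicated forecaster up to a logarithmic factor (Theorem 3).

## 2 Proposed Approach

We first express a replicated forecaster as a tensor whose diagonal lists the losses of the discrete architectures. We then describe how to estimate that diagonal from rewards.

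### 2.1 The Replicated Architecture Space

**Experts and Replicas.** In replica $c\in\{1,\dots,r\}$, expert $i$ is a linear operator $A_{c,i}$ of norm at most one, on a Euclidean space of arbitrary finite dimension. All replicas share a mixture $u$ in the probability simplex, and replica $c$ applies $A_c(u)=\sum_i u_iA_{c,i}$. Given an input $x$ and a readout $y$ of norm at most one, the loss is

$$F(u)=\langle y,A_r(u)\cdots A_1(u)x\rangle=Q(u,\dots,u),\qquad Q_{i_1\dots i_r}=\langle y,A_{r,i_r}\cdots A_{1,i_1}x\rangle .$$

We call such a tensor $Q$ *realizable*. Its entries lie in $[-1,1]$. Direct sums of networks show that realizable tensors form a convex set.

**Passes.** A pass at $u$ returns the $rN$ rewards of XNAS,

$$R_{c,i}(u)=-Q(u,\dots,u,e_i,u,\dots,u),$$

where $e_i$ is in position $c$. These also determine $F(u)$. A *selector* chooses mixtures adaptively, may randomize, and observes only the rewards. Its computation is unrestricted.

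**The Discretization Stage.** Keeping expert $i$ gives the loss $F(e_i)=Q_{i\dots i}$. Let $K_r(N,\epsilon)$ be the least number of passes with which a selector can, on every network, return an expert within $\epsilon$ of the best with probability at least $2/3$.

**Convolutional Experts.** Let $K_{r,C}(N,\epsilon)$ be the same quantity for convolutions with $C$ channels. Here feature maps are functions from a finite abelian group, such as a periodic pixel grid, to $\mathbb R^C$, and all experts commute with translations. Image and filter sizes are unrestricted.

Let $\mathcal P_r$ be the set of real tensors of the form

$$\sum_\omega\mu_\omega\,a_{\omega,1}\otimes\cdots\otimes a_{\omega,r},\qquad \mu_\omega\ge0,\quad\sum_\omega\mu_\omega\le1,\quad a_{\omega,c}\in\mathbb C^N,\quad\|a_{\omega,c}\|_\infty\le1. \tag{1}$$

A convolutional network satisfies $C^{-r}Q\in\mathcal P_r$. Conversely, every tensor (1) with real factors comes from a one-channel network. Both facts are verified in Section 6.1.

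### 2.2 Estimating the Losses of Discrete Architectures

Symmetrizing $Q$ preserves its diagonal and its membership in $\mathcal P_r$. For the symmetrized tensor, a *probe* returns the vector $Q(\cdot,v_2,\dots,v_r)$, where $v_2,\dots,v_r\in\mathbb R^N$ are arbitrary. One probe can be simulated with $2^{r-1}$ passes (Section 6.1).

To beat exhaustive search, a probe must evaluate a whole block of experts. The obstacle is the contribution of paths that switch experts between cells. We learn these contributions first and subtract them.

A *pattern* $\lambda$ is a partition of the replicas into $b$ parts. Its tensor $Q_\lambda$, of order $b$, records the losses when each part uses a single expert. The one-part pattern gives the diagonal. If there are at least two parts, fixing the experts in some of them leaves a problem with fewer replicas. This yields the following recursion.

**Algorithm 1: Estimate$(Q,\lambda)$**, for symmetric $Q\in\mathcal P_r$ and a pattern with $b$ parts.

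1. Set $\sigma(r,b)=2^{b-1}8^{1-r}$ and $d=\lceil N^{\sigma(r,b)}\rceil$. If $r=1$, read $Q$ with one probe and return it.
2. If $b\ge2$, view $Q_\lambda$ as a matrix whose columns are indexed by the expert of the last part.
   - Draw $d^3$ rows and $d^3$ columns independently and uniformly, and estimate each recursively.
   - Let $v_1,\dots,v_d$ be leading eigenvectors of the second-moment operator of the estimated rows, orthonormal under the uniform measure.
   - Let $w_l$ be the average, over the sampled columns $j$, of $v_l(j)$ times the estimated column. The estimate is $\sum_lw_l\otimes v_l$.
3. If $b=1$, first estimate every pattern with at least two parts.
   - Form a tensor $\hat Q$ with zero diagonal, taking each other entry from the pattern of equalities among its indices.
   - Assign the experts independently and uniformly to $\lceil N/d\rceil$ blocks.
   - For each block, probe with independent random sign vectors $g_2,\dots,g_r$ supported on that block.
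   - For each expert $i$ in the block, the estimate is $g_{2,i}\cdots g_{r,i}\,(Q-\hat Q)(e_i,g_2,\dots,g_r)$.
4. Clip the estimates to $[-1,1]$ and return them.

## 3 Analysis and Discussion

### 3.1 Theoretical Analysis

We state three lemmas and then the main theorems. The proofs are in the supplementary material. Subscripts in $O_r$ and $\Omega_r$ indicate constants that depend on $r$.

**Accuracy on Average.** The recursion loses a constant factor in the exponent per replica.

**Lemma 1.** *Algorithm 1 uses $O_r(N^{1-\sigma(r,b)})$ probes. Its expected squared error, averaged over the entries of $Q_\lambda$, is $O_r(N^{-\sigma(r,b)})$.*

**A Safe Selection.** Average accuracy alone could miss the best expert. We therefore repeat an estimator $L$ times independently, and give each expert the interval between its smallest and largest estimate. An expert is *resolved* if this interval has length at most $\epsilon$.

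**Lemma 2.** *Suppose an estimator for $n$ experts has average expected squared error at most $\delta$. Suppose each error is nonnegative with probability at least $\gamma$, and nonpositive with probability at least $\gamma$. Then all intervals contain the true losses with probability at least $1-2n(1-\gamma)^L$. The expected number of unresolved experts is at most $4Ln\delta/\epsilon^2$.*

**Noise That Cannot Be Filtered.** For two replicas, a pass is a matrix-vector product. The natural way to hide a good expert is to add low-rank noise, but an adaptive selector can filter such noise by Krylov iteration. We use the *Cauchy ensemble* instead: a real symmetric $N\times N$ matrix $W$ with density proportional to $\det(I+W^2)^{-(N+1)/2}$.

**Lemma 3.** *Let $V\in\mathbb R^{N\times k}$ contain the orthonormal queries of any adaptive matrix-vector algorithm run on $W$, and let $Y=WV$. Then*

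$$\mathbb E\operatorname{tr}(I+Y^\top Y)^{-1}\le\frac{2k^2}{N+k+1}.$$

Thus far fewer than $\sqrt N$ queries are unlikely to span a direction in which the noise is of constant size.

**Selection Bounds.** Our main theorem determines the exponent of $N$ for every $r$.

**Theorem 1 (Linear experts).** *Let $0<\epsilon<1/4$ and let $N$ be large. Then $K_1(N,\epsilon)=1$, and*

$$\Omega\!\left(\frac{\sqrt N}{\ln^2N}\right)\le K_2(N,\epsilon)\le O\!\left(\frac{\sqrt N\,\ln^{5/2}N}{\epsilon}\right),$$

$$\Omega\!\left(\frac N{\ln N}\right)\le K_r(N,\epsilon)\le N\qquad\text{for all }r\ge3 .$$

**Theorem 2 (Convolutional experts).** *Let $r\ge2$, $C\ge1$ and $0<\epsilon<1/4$, and let $N$ be large. Then*

$$\Omega_r\!\left(\frac{N^{\max\{1/2,\;1-2/(r-1)\}}}{\ln^2N}\right)\le K_{r,C}(N,\epsilon)\le O_r\!\left(\frac{C^{2r}}{\epsilon^2}\,N^{1-8^{1-r}}\ln N\right).$$

For fixed $\epsilon$ and $C$, the exponents of $N$ are as follows.

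| Experts | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| Linear | $0$ | $1/2$ | $1$ |
| Convolutional | $0$ | $1/2$ | below $1$, and tending to $1$ as $r$ grows |

**Regret Bounds.** Suppose now that the networks form a sequence fixed in advance. In round $t$ the forecaster makes one pass at $u_t$ and suffers $F_t(u_t)$. Its regret is $\sum_tF_t(u_t)-\min_i\sum_tF_t(e_i)$. For $r=1$, XNAS guarantees $O(\sqrt{T\ln N})$.

**Theorem 3 (Replicated regret).** *For $r\ge2$, large $T$ and $4\le N\le T$, the minimax expected regret lies between $\Omega_r(\sqrt{NT/\ln T})$ and $O(\sqrt{NT})$. The lower bound holds for one-channel convolutions.*

### 3.2 Key Properties and Discussion

#### 3.2.1 The Role of the Third Replica

With two replicas, $Q_{ij}$ is an inner product of vectors of norm at most one. The interference between experts is then approximately of low rank, so it can be learned.

With three replicas, the first and last cells can write to and read from a private channel for each expert. The middle cell can multiply these channels by arbitrary bounded numbers. The interference is then an arbitrary bounded matrix.

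Convolutions with few channels exclude this construction. By (1), the interference is approximately of low rank across every division of the replicas, including the one that separates the middle from both ends.

#### 3.2.2 Multiple Learning Rates

Theorem 3 is consistent with the regret bound of [1]. The comparator there replaces the output of one forecaster while the surrounding loss is held fixed. Ours replaces all replicas, as discretization does. Against this comparator, no learning rate or other use of the rewards makes the dependence on $N$ logarithmic. Up to a logarithmic factor, it is optimal to sample one discrete architecture per round and look only at its loss.

#### 3.2.3 Scope

The bounds are worst-case and asymptotic in $N$, and do not predict performance in a particular search. They measure the information in the rewards, which is what the architecture updates of XNAS and DARTS use. They do not restrict methods that inspect weights or feature maps, and they count passes rather than arithmetic operations. The upper bounds assume exact rewards on a fixed network.

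## 4 Related Work

Li et al. [3] prove convergence to stationary points for mirror-descent architecture search. Wang et al. [4] show that large architecture weights need not identify good operations, and instead score operations by separate perturbations. Li and Talwalkar [5] find random search to be a competitive baseline. We are not aware of earlier published bounds on selection as a function of replication.

The two-replica problem is a form of matrix diagonal estimation [6]. Our upper bound for it is essentially Diag++ of Baston and Nakatsukasa [7], combined with Lemma 2. Our contribution in that case is the matching adaptive lower bound. Amsel et al. [9] obtain a quadratic saving for a different task, approximation from a finite family of matrices. Liaw et al. [10] prove a linear lower bound for estimating the diagonal of a general symmetric matrix. Our three-replica construction reduces to a Gaussian problem of this kind. These works concern matrices, whereas Theorem 2 handles tensors of every order.

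Several tools are borrowed. Tractable ensembles for adaptive lower bounds appear in [11]. The Cauchy ensemble and its block integrals go back to Hua [12] and Brouwer [13]. Step 2 of Algorithm 1 follows the row and column sampling of [14], and Lemma 2 uses the convex-hull intervals of [15]. The convolutional lower bound uses the small-ball method [16]. Theorem 3 follows the outline of the bandit lower bound in [17].

## 5 Conclusion

Replication supplies more rewards per pass, yet makes selection harder. For linear experts, the number of passes goes from $1$ to about $\sqrt N$ to about $N$ as the number of replicas goes from one to three. Convolutions with few channels retain a polynomial saving at every depth. We have not determined their exact exponent for $r\ge3$: its distance from one lies between $8^{1-r}$ and $\min\{1/2,\,2/(r-1)\}$.

---

# Supplementary Material

## 6 Proofs

### 6.1 Preliminaries

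**Probes from passes.** Let $\bar Q$ be the symmetrization of $Q$. The total reward is $G(u)=\sum_cR_c(u)=-r\bar Q(\cdot,u,\dots,u)$. By homogeneity, one pass evaluates $G$ at any positive vector. Polarization gives

$$\sum_{S\subseteq\{2,\dots,r\}}(-1)^{r-1-|S|}\,G\Big(\rho\mathbf 1+\sum_{c\in S}v_c\Big)=-r!\,\bar Q(\cdot,v_2,\dots,v_r).$$

All $2^{r-1}$ arguments are positive when $\rho$ is large.

**Convolutions and $\mathcal P_r$.** Under the unitary Fourier transform, each expert acts at frequency $\omega$ by a $C\times C$ contraction. Expanding over channels,

$$Q_{i_1\dots i_r}=\sum_{\omega,j_0,\dots,j_r}\overline{\hat y_{j_r}(\omega)}\,\hat x_{j_0}(\omega)\prod_c\hat A_{c,i_c}(\omega)_{j_cj_{c-1}} .$$

The matrix entries have modulus at most one. The coefficients have total modulus $C^{r-1}\sum_\omega\|\hat y(\omega)\|_1\|\hat x(\omega)\|_1\le C^r$. Absorbing their phases into one factor gives $C^{-r}Q\in\mathcal P_r$.

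Conversely, take a sum (1) of $n$ terms with real factors. On $\mathbb Z_{2n+1}$, let $A_{c,i}$ multiply the frequencies $\pm\omega$ by $a_{\omega,c}(i)$ for $1\le\omega\le n$, and annihilate constants. Let $f_\omega$ be the unit cosine vectors. Then $x=y=\sum_\omega\sqrt{\mu_\omega}f_\omega$ realizes the tensor.

**Hypercontractivity.** A multilinear polynomial $X$ of degree at most $m$ in independent signs satisfies $\mathbb EX^4\le9^m(\mathbb EX^2)^2$ [19]. We use two consequences:

$$\Pr\big(X^2\ge\tfrac12\mathbb EX^2\big)\ge\tfrac14 9^{-m},\qquad\text{and}\qquad \Pr(X\ge0)\ge\tfrac149^{-m}\ \text{ if }\mathbb EX=0. \tag{2}$$

The first is the Paley–Zygmund inequality. For the second, Hölder's inequality gives $(\mathbb E|X|)^2\ge9^{-m}\mathbb EX^2$, while $(\mathbb E|X|)^2/4=(\mathbb EX_+)^2\le\Pr(X\ge0)\,\mathbb EX^2$.

### 6.2 Proof of Lemma 1

We use induction on $r$, treating $b\ge2$ before $b=1$. The case $r=1$ is exact. Fixing some indices of a symmetric tensor in $\mathcal P_r$ gives a symmetric tensor in the class of lower order, and a probe of it is a probe of $Q$. Hence the recursive calls are valid. Clipping cannot increase an error.

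**At least two parts.** Write $M$ for $Q_\lambda$ viewed as a matrix. A row is the diagonal of a tensor of order at most $r-b+1$. A column is a pattern with $b-1$ parts of a tensor of order at most $r-1$. We have

$$\sigma(r-b+1,1)\ge4\sigma(r,b),\qquad\sigma(r-1,b-1)=4\sigma(r,b).$$

So each recursive call uses $O_r(N/d^4)$ probes and has mean squared error at most $\eta=O_r(d^{-4})$. The total cost is $O_r(N/d)$.

Give the rows and columns the uniform probability measure, and view $M$ as an integral operator. Its squared Hilbert–Schmidt norm is its mean squared entry. By (1), its entries are inner products of vectors of norm at most one. Thus $M$ is a product of two operators of Hilbert–Schmidt norm at most one. Its singular values therefore satisfy $\sum_ls_l\le1$, and so $\sum_{l>d}s_l^2\le1/d$.

Let $G=M^*M=\mathbb E[m\otimes m]$, where $m$ is a uniform row. Let $\hat G$ be the empirical version computed from the estimated rows. True and estimated rows have norm at most one, so

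$$\mathbb E\|G-\hat G\|_{HS}\le d^{-3/2}+2\sqrt\eta .$$

Let $P$ project onto $v_1,\dots,v_d$. It maximizes $\operatorname{tr}(P\hat G)$ among rank-$d$ projections, all of which have Hilbert–Schmidt norm $\sqrt d$. Comparing it with the leading projection of $G$ gives

$$\|M(I-P)\|_{HS}^2\le\frac1d+2\sqrt d\,\|G-\hat G\|_{HS}.$$

Given $P$, the vector $w_l$ is an average of $d^3$ independent terms. Each has second moment at most $\mathbb E_jv_l(j)^2=1$. By Cauchy–Schwarz, the squared bias of $w_l$ as an estimate of $Mv_l$ is at most $\eta$. The total expected error is therefore

$$\mathbb E\|M(I-P)\|_{HS}^2+\sum_{l\le d}\mathbb E\|w_l-Mv_l\|^2\le\frac3d+4\sqrt{d\eta}+d(d^{-3}+\eta)=O_r(1/d).$$

**One part.** A pattern with $b'\ge2$ parts has $\sigma(r,b')=2^{b'-1}\sigma(r,1)\ge b'\sigma(r,1)$. It is thus estimated with mean squared error $O_r(d^{-b'})$, using $O_r(N/d)$ probes. The blocks take $\lceil N/d\rceil$ further probes.

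Let $D=Q-\hat Q$. Before clipping, the error for expert $i$ is

$$\sum_{(j_2,\dots,j_r)\ne(i,\dots,i)}D_{ij_2\dots j_r}\prod_{c=2}^rg_{c,i}\,g_{c,j_c}, \tag{3}$$

where the indices range over the block of $i$. Different tuples give different nonconstant monomials in the independent signs $g_{c,i}g_{c,j}$, $j\ne i$. The conditional second moment of (3) is therefore the sum of its squared coefficients.

A tuple $(i,j_2,\dots,j_r)$ with $b'$ distinct indices lies in one block with probability at most $(d/N)^{b'-1}$. Averaging over $i$ and summing over patterns, the expected squared error is at most

$$\frac1N\sum_{\lambda:\,b'\ge2}\Big(\frac dN\Big)^{b'-1}N^{b'}\,O_r(d^{-b'})=O_r(1/d).\qquad\blacksquare$$

### 6.3 Proof of Lemma 2

An interval misses the true loss only if all $L$ errors are positive or all are negative. This has probability at most $2(1-\gamma)^L$, and a union bound gives the first claim. An unresolved expert has an error larger than $\epsilon/2$ in magnitude in some run. Markov's inequality, summed over runs and experts, gives the second claim. $\blacksquare$

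### 6.4 Proof of Lemma 3

**Fixed queries.** By orthogonal invariance, take $V$ to be the first $k$ coordinate vectors. Write

$$W=\begin{pmatrix}A&B^\top\\B&H\end{pmatrix},\qquad\Gamma=I+B(I+A^2)^{-1}B^\top .$$

We have $\det(I+W^2)=|\det(W+\mathrm iI)|^2$. The Schur complement of $A+\mathrm iI$ in $W+\mathrm iI$ is $H-H_0+\mathrm i\Gamma$, where $H_0=BA(I+A^2)^{-1}B^\top$.

Substitute $H=H_0+\Gamma^{1/2}H'\Gamma^{1/2}$, which has Jacobian $(\det\Gamma)^{(N-k+1)/2}$. Integrating over $H'$ leaves a constant times

$$\det(I+A^2)^{-(N+1)/2}(\det\Gamma)^{-(N+k+1)/2}.$$

Since $\det\Gamma=\det(I+Y^\top Y)/\det(I+A^2)$, the density of $Y$ is

$$p_k(V,Y)\propto\det(I+A^2)^{k/2}\,\det(I+Y^\top Y)^{-(N+k+1)/2},\qquad A=V^\top Y. \tag{4}$$

It lives on the space where $V^\top Y$ is symmetric, which has dimension $q=Nk-k(k-1)/2$.

**Adaptive queries.** Given the random seed and the past, query $t$ is fixed. The components of its answer along earlier queries are determined by symmetry. The remaining components have conditional density $p_t/p_{t-1}$. These ratios telescope, so the transcript has density (4), evaluated at the realized $V$. The same reasoning applies to any random symmetric matrix with a positive density, including shifts and multiples of $W$.

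**Rescaling.** If $W$ is replaced by $sW$, the transcript has density $s^{-q}p_k(V,Y/s)$. By Jensen's inequality, the expected log-likelihood ratio against $s=1$, taken under $s=1$, is maximized at $s=1$. The derivative of the log-likelihood in $s$ is uniformly bounded near $1$, so we may differentiate under the expectation:

$$0=-q-k\,\mathbb E\operatorname{tr}\big[A^2(I+A^2)^{-1}\big]+(N+k+1)\big(k-\mathbb E\operatorname{tr}(I+Y^\top Y)^{-1}\big).$$

The first trace is nonnegative. Hence

$$(N+k+1)\,\mathbb E\operatorname{tr}(I+Y^\top Y)^{-1}\le(N+k+1)k-q=\frac{3k^2+k}2\le2k^2.\qquad\blacksquare$$

### 6.5 Tools for the Lower Bounds

We plant an expert in a random tensor $Z$:

$$Q=\tfrac14Z+\tfrac34\vartheta\,e_i^{\otimes r},\qquad\vartheta\in\{-1,0,1\}. \tag{5}$$

Let $P_i^-,P_0,P_i^+$ be the corresponding laws of the transcript, which includes the selector's random seed. Let $L_i^\pm$ be the likelihood ratios relative to $P_0$. If $L_i^+L_i^-\ge e^{-\kappa}$ on an event $E$, then Cauchy–Schwarz gives

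$$e^{-\kappa}P_0(E)^2\le\Big(\mathbb E_0\,\mathbf 1_E\sqrt{L_i^+L_i^-}\Big)^2\le P_i^-(E). \tag{6}$$

Call expert $i$ *visible* in a transcript if $L_i^+L_i^-<e^{-1/10}$.

**Lemma 4.** *Let $N\ge20$. Consider a convex class of realizable tensors that contains every $-e_i^{\otimes r}$, and contains $Z$ with probability at least $1/2$. Suppose a selector has at most $N/20$ visible experts in expectation under $P_0$. Then, for $\epsilon<1/4$, its success probability is below $2/3$ on some tensor of the class.*

*Proof.* By averaging, some expert $i$ is neither visible nor returned with $P_0$-probability at least $0.9$. By (6), under $P_i^-$ it is returned with probability at most $1-0.81e^{-1/10}<1/3$.

When $Z$ is in the class and $\vartheta=-1$, expert $i$ has loss at most $-1/2$, and every other expert has loss at least $-1/4$. A successful selector would therefore return $i$ with probability at least $\frac12\cdot\frac23=\frac13$. $\blacksquare$

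**Lemma 5.** *Let $g$ be a standard Gaussian vector. Suppose the observations are $z_s=\langle\alpha_s,g\rangle+\vartheta\beta_s$, where $(\alpha_s,\beta_s)$ depends only on the seed and earlier observations. Suppose every transcript admits a vector $\Delta$ with $\langle\alpha_s,\Delta\rangle=\beta_s$ for all $s$. Then $L^+L^-\ge e^{-\|\Delta\|^2}$.*

*Proof.* Apply Gram–Schmidt to the $\alpha_s$, performing the same operations on $\beta_s$ and $z_s$. If $\alpha_s$ becomes zero, so does $\beta_s$, and that observation is redundant. Each remaining observation is conditionally $\mathcal N(\vartheta\beta_s,1)$. Thus $L^+L^-=\exp(-\sum_s\beta_s^2)$, and Bessel's inequality gives $\sum_s\beta_s^2\le\|\Delta\|^2$. $\blacksquare$

### 6.6 Proof of Theorem 1

For $r=1$, the rewards are the negated losses. For every $r$, passes at $e_1,\dots,e_N$ reveal all losses.

**Upper bound for $r=2$.** Restrict the symmetrized matrix $Q$ to any $n$ experts. Its nuclear norm is at most $n$, since before symmetrization it is a product of two matrices of Frobenius norm at most $\sqrt n$.

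Let $P$ project onto the span of $Q$ applied to $2d+1$ Gaussian vectors, where $d\ge2$. The range-finder bound [8, Theorem 10.5 and its proof] states that

$$\mathbb E\|(I-P)Q\|_F^2\le2\sum_{l>d}s_l(Q)^2 .$$

The right side is at most $2n^2/d$. Compute $PQ$ with $2d+1$ more probes. Add to its diagonal the average of the entrywise products $g\circ(I-P)Qg$ over $d$ random sign vectors $g$. The errors are symmetric about zero, and their average second moment is at most $2n/d^2$.

Set $J=\lceil\log_2(10N)\rceil$, $L=\lceil\log_2(20NJ)\rceil$ and $d=\lceil4\sqrt{NL}/\epsilon\rceil$. Run $J$ phases, each applying Lemma 2 with $\gamma=1/2$ to the unresolved experts. Their expected number at least halves in each phase.

With probability at least $0.8$, all experts are resolved and all intervals are correct. The expert with the smallest midpoint is then within $\epsilon$ of the best. The cost is $O(JLd)$, as claimed.

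**Lower bound for $r=2$.** We first show that a multiple of $W$ is realizable. Its eigenvalues have density proportional to

$$\prod_{a<b}|\lambda_a-\lambda_b|\prod_a(1+\lambda_a^2)^{-(N+1)/2}.$$

With $\lambda_a=\tan\varphi_a$, this becomes $\prod_{a<b}|\sin(\varphi_a-\varphi_b)|$, which is invariant under a common shift modulo $\pi$. Each unordered eigenvalue is therefore standard Cauchy.

Truncation at $10N$ and Markov's inequality give $\sum_a|\lambda_a|=O(N\ln N)$ with probability at least $0.8$. Each eigenvector is uniform on the sphere. So, with probability at least $0.9$, all squared eigenvector coordinates are $O(\ln N/N)$. Hence, for some $1\le\theta_0=O(\ln^2N)$, we have $\max_i|W|_{ii}\le\theta_0$ with probability at least $1/2$, where $|W|=(W^2)^{1/2}$.

On this event $Z=W/\theta_0$ has entries $\langle\phi_i,\psi_j\rangle$, where

$$\phi_i=\theta_0^{-1/2}|W|^{1/2}e_i,\qquad\psi_j=\operatorname{sign}(W)\,\phi_j$$

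have norm at most one. It is realized by $A_{1,i}=\phi_ix^\top$ and $A_{2,j}=y\psi_j^\top$, with unit $x$ and $y$.

Put $\theta=3\theta_0$. A pass in (5) amounts to a product with $W+\vartheta\theta e_ie_i^\top$. We may allow arbitrary products and assume that the $k$ queries are orthonormal. Let $a_i=V^\top e_i$ and $h_i=\|a_i\|^2$. Then $\sum_ia_ia_i^\top=I$ and $\sum_ih_i=k$.

The likelihoods under $P_i^\pm$ are given by (4) at $Y_\mp=Y\mp\theta e_ia_i^\top$. Write $A_\pm=A\pm\theta a_ia_i^\top$. The determinant lemma gives

$$\frac{|\det(A_++\mathrm iI)\det(A_-+\mathrm iI)|}{|\det(A+\mathrm iI)|^2}=\big|1-\theta^2(a_i^\top(A+\mathrm iI)^{-1}a_i)^2\big|\ge1-\theta^2h_i^2 .$$

Concavity of $\ln\det$ gives

$$\sum_\pm\ln\det(I+Y_\pm^\top Y_\pm)\le2\ln\det(I+Y^\top Y+\theta^2a_ia_i^\top)\le2\ln\det(I+Y^\top Y)+2\theta^2a_i^\top(I+Y^\top Y)^{-1}a_i .$$

Consequently, whenever $\theta h_i<1$,

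$$\ln(L_i^+L_i^-)\ge k\ln(1-\theta^2h_i^2)-(N+k+1)\,\theta^2a_i^\top(I+Y^\top Y)^{-1}a_i .$$

The first term is at least $-1/20$ unless $h_i>1/(5\theta\sqrt k)$, which holds for at most $5\theta k^{3/2}$ experts. By Lemma 3, the magnitudes of the second terms have expected sum at most $2\theta^2k^2$. So at most $40\theta^2k^2$ of them exceed $1/20$ in expectation.

The expected number of visible experts is thus at most $45\theta^2k^2$. Lemma 4 applies whenever $k\le\sqrt N/(30\theta)$.

**Lower bound for $r\ge3$.** Let $M$ be a symmetric matrix with entries in $[-1,1]$. On $\mathbb R^N$, with unit $x$ and $y$, take

$$A_{1,i}=e_ix^\top,\qquad A_{2,i}=\operatorname{diag}(Me_i),\qquad A_{c,i}=e_ie_i^\top\ \ (2<c<r),\qquad A_{r,i}=ye_i^\top .$$

The resulting tensor has entries $M_{i_1i_2}\mathbf 1[i_1=i_3=\dots=i_r]$. It is linear in $M$, and equals $e_i^{\otimes r}$ when $M=e_ie_i^\top$.

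With entrywise powers, the reward vector is $-Mu^{r-1}$ in the second replica and $-u^{r-2}\circ Mu$ in every other replica. Two products with $M$ therefore simulate a pass.

Let $H$ be symmetric with density proportional to $e^{-\operatorname{tr}H^2/4}$. For some $\theta_0=O(\sqrt{\ln N})$, all its entries have modulus at most $\theta_0$ with probability at least $1/2$. Let $Z$ be the tensor of $H/\theta_0$, and put $\theta=3\theta_0$.

Then $k$ passes reduce to $2k$ orthonormal queries $V$ to $H+\vartheta\theta e_ie_i^\top$. As in Section 6.4, the transcript density under $P_0$ is the density for fixed $V$. It is proportional to $\exp(-\frac12\|Y\|_F^2+\frac14\|V^\top Y\|_F^2)$. Hence $\ln(L_i^+L_i^-)\ge-\theta^2h_i$, where $h_i=\|V^\top e_i\|^2$.

Since $\sum_ih_i=2k$, at most $20\theta^2k$ experts are visible. Lemma 4 applies whenever $k\le N/(400\theta^2)$. $\blacksquare$

### 6.7 Proof of Theorem 2

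**Upper bound.** Apply Algorithm 1 to the diagonal of $C^{-r}\bar Q$, and rescale its output. By (2) and (3), the sign condition of Lemma 2 holds with $\gamma=9^{1-r}/4$. Clipping preserves this condition.

With $L=O_r(\ln N)$ repetitions, all intervals are correct with probability at least $0.9$. By Lemmas 1 and 2 and Markov's inequality, with probability at least $0.9$ the number of unresolved experts is

$$O_r\big(C^{2r}\epsilon^{-2}N^{1-8^{1-r}}\ln N\big).$$

Evaluate each of these by one pass, stopping if there are too many. Return the expert with the smallest value, using midpoints for the resolved experts. This succeeds with probability at least $0.8$ within the stated budget.

**The square-root lower bound.** It suffices to consider one channel. We apply Lemma 4 to the convex class of tensors (1) with real factors.

Grothendieck's inequality [21], in its dual form, states that a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the rank-one sign matrices. So the two-replica proof applies with $\theta_0$ doubled. Further replicas in which every expert is the identity reveal only $F(u)$. The bound therefore holds for all $r\ge2$.

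**The lower bound for many replicas.** Let $m=r-1\ge2$ and $k\le N$. For mixtures $u_1,\dots,u_k$, let $U$ be the linear space of tensors

$$X=\sum_{t=1}^k\sum_{c=1}^mu_t^{\otimes(c-1)}\otimes\xi_{t,c}\otimes u_t^{\otimes(m-c)},\qquad\xi_{t,c}\in\mathbb R^N. \tag{7}$$

We first construct one set of product tensors that controls all such spaces.

Let $\phi$ be a tensor product of $m$ independent sign vectors. If $\|X\|_F=1$, then (2) shows that $\langle X,\phi\rangle^2\ge1/2$ with probability at least $\gamma=9^{-m}/4$.

These events are defined by one polynomial inequality of degree $2m$ in the $rkN$ real parameters of (7). A class defined by one inequality of degree $D\ge2$ in $p$ parameters has VC dimension $O(p\ln D)$ [20]. For a class of VC dimension $v$, the expected uniform deviation of the empirical frequencies in $n$ samples is $O(\sqrt{v/n})$ [21].

Hence there are fixed sign products $\phi_1,\dots,\phi_n$, with $n=O_r(kN)$, for which all deviations are at most $\gamma/2$. For every choice of mixtures and every $X\in U$, they satisfy

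$$\sum_{\omega=1}^n\langle X,\phi_\omega\rangle^2\ge\frac{\gamma n}4\|X\|_F^2 . \tag{8}$$

Let $g_1,\dots,g_n\in\mathbb R^N$ be independent standard Gaussian vectors, and set

$$Z=\frac1{\theta_0n}\sum_\omega g_\omega\otimes\phi_\omega .$$

For some $\theta_0=O_r(\sqrt{\ln N})$, this has the form (1) with real factors with probability at least $1/2$.

Every observed reward is a linear combination of inner products between slices $Q_{l,\cdot}$ and elements of $U$. To apply Lemma 5, it thus suffices to shift the coordinates $(g_{\omega,i})_\omega$ by a vector $\Delta$ satisfying

$$\Pi_U\sum_\omega\Delta_\omega\phi_\omega=3\theta_0n\,\Pi_Ue_i^{\otimes m}.$$

By (8), the map from $\Delta$ to the left side is onto $U$, with least singular value at least $\sqrt{\gamma n}/2$. So there is a solution with

$$\|\Delta\|^2\le\frac{36\,\theta_0^2\,n}\gamma\,\|\Pi_Ue_i^{\otimes m}\|_F^2 .$$

Let $S=\operatorname{span}(u_1,\dots,u_k)$ and $h_i=\|\Pi_Se_i\|^2$. Expand each factor of $e_i^{\otimes m}$ along $S$ and $S^\perp$. Terms with two or more factors in $S^\perp$ are orthogonal to $U$, so

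$$\|\Pi_Ue_i^{\otimes m}\|_F^2\le h_i^m+mh_i^{m-1}(1-h_i)\le mh_i^{m-1}.$$

Since $\sum_ih_i\le k$, all but $N/20$ experts have $h_i\le20k/N$. For these experts,

$$\|\Delta\|^2=O_r\big(N^2\ln N\,(k/N)^{r-1}\big).$$

This is at most $1/10$ when $k$ is at most a sufficiently small multiple, depending on $r$, of $N^{1-2/(r-1)}/\ln N$. Lemmas 5 and 4 complete the proof. $\blacksquare$

### 6.8 Proof of Theorem 3

A pass at a vertex reveals its loss. The bandit algorithm of [18], whose expected regret for bounded losses is $O(\sqrt{NT})$, therefore gives the upper bound.

For the lower bound, draw fresh standard Gaussians $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^N$ in each round, and set

$$Q_t=\beta\Big(\xi_0\mathbf 1^{\otimes r}+\sum_{c=1}^r\mathbf 1^{\otimes(c-1)}\otimes\xi\otimes\mathbf 1^{\otimes(r-c)}\Big)+\vartheta\delta\,e_i^{\otimes r},$$

where

$$\beta=\frac1{8(r+1)\sqrt{\ln T}},\qquad\delta=\frac\beta r\sqrt{\frac N{2T}} .$$

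The rewards are

$$-R_{c,l}(u)=\beta\big(\xi_0+\xi_l+(r-1)\langle\xi,u\rangle\big)+\vartheta\delta\,u_i^{r-1}\mathbf 1[l=i].$$

The planted term is reproduced by shifting $\xi_i$ by $\delta u_i^{r-1}/\beta$ and $\xi_0$ by $-(r-1)\delta u_i^r/\beta$. Since $r\ge2$, Lemma 5 applies with

$$\|\Delta\|^2\le\Big(\frac{r\delta}\beta\Big)^2\sum_tu_{t,i}=\frac N{2T}\sum_tu_{t,i}.$$

By averaging and Markov's inequality, there is an expert $i$ for which the event $E=\{\sum_tu_{t,i}\le2T/N\}$ has $P_0(E)\ge1/2$. Then (6) gives $P_i^-(E)\ge1/(4e)$.

The noise in round $t$ is centered and independent of $u_t$. Under $P_i^-$, the expected regret against expert $i$ is therefore

$$\delta\,\mathbb E\sum_t(1-u_{t,i}^r)\ge\frac{\delta T}{8e}=\Omega_r\big(\sqrt{NT/\ln T}\big),$$

where we used $N\ge4$.

Except with probability $O(T^{-6})$, all the Gaussians have modulus at most $4\sqrt{\ln T}$. Every $Q_t$ then has the form (1) with real factors, and so comes from a one-channel network. The regret against $i$ has second moment $O(T^2)$, so conditioning on this event changes its expectation by $o(1)$. Hence some fixed sequence of one-channel networks attains the lower bound. $\blacksquare$
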